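# Random Separating Hyperplanes in Several Rounds and Parallel Optimization over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separating a point from a convex set can be reduced to linear optimization over the set. For a polytope in $\mathbb R^d$ with $k$ vertices and unit diameter, the Random Separating Hyperplane theorem of Bhattacharyya, Kannan and Kumar gives such a reduction with accuracy $\delta$. It makes one round of $k^{O(1/\delta^2)}$ oracle calls and needs the oracle's error $\varepsilon$ to be $O(\delta/\sqrt d)$.

We determine the cost of the reduction as a function of the number of rounds $r$. For large $k$ and $d$, the number of calls per round that is necessary and sufficient is
$$\exp\Theta\Big(\frac{\ln k}{\delta^2r^3}+\frac{\varepsilon^2d}{\delta^2r}\Big),$$
up to a factor polynomial in $1/\delta$. This holds until $r$ is of order $1/\delta^2$, where one call per round is enough. In particular, with an exact oracle and $\mathrm{poly}(k)$ calls, separation takes $\Theta(\delta^{-2/3})$ rounds.

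We give two applications. Minimizing a smooth convex function over a polytope to accuracy $\eta$ with $\mathrm{poly}(k)$ calls takes $\Theta(\eta^{-1/3})$ rounds, whereas the earlier parallel Frank–Wolfe method uses $\tilde O(\eta^{-1/2})$. Boosting with advantage $\alpha$ takes $\tilde O(\sqrt V/\alpha)$ rounds when the weak learner minimizes empirical error over a class of VC dimension $V$.

## 1 Introduction

The equivalence of separation and optimization is a basic tool of algorithmic convex geometry [GLS]. Bhattacharyya, Kannan and Kumar [BKK] found a particularly simple form of one direction for polytopes. Their Random Separating Hyperplane theorem (RSH) concerns a $k$-vertex polytope of unit diameter and a point at distance $\delta$ from it. It says that a random direction separates the two with probability $k^{-O(1/\delta^2)}$. One can therefore separate by sending a single batch of random directions to an optimization oracle.

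This reduction has two costs. The number of calls is exponential in $1/\delta^2$, and the oracle's error is multiplied by $\sqrt d$. At the other extreme, the classical iterative methods [FW, Gil] pay neither cost, but they wait for $O(1/\delta^2)$ answers one after another.

The main contribution of this paper is the trade-off among rounds, calls and error between these extremes, with matching upper and lower bounds. The second contribution is to apply the algorithm behind it to two other problems that are usually solved by sequential calls to an optimization oracle.

### 1.1 Oracles and Rounds

Let $B$ be the Euclidean unit ball. We scale $K$ to have diameter at most 1.

**Definition 1.1.** An $\mathsf{OptOr}_\varepsilon(K)$ oracle is a fixed measurable map $\mathcal O$ on unit vectors such that
$$\mathcal O(u)\in K+\varepsilon B\qquad\text{and}\qquad u\cdot\mathcal O(u)\ge\max_{y\in K}u\cdot y-\varepsilon .$$
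It is *exact* if $\varepsilon=0$.

**Definition 1.2 ($\delta$-Separation).** Given a point $a$, either assert correctly that $\mathrm{dist}(a,K)\le\delta$, or output $u$ with $u\cdot a>\max_{y\in K}u\cdot y$.

An algorithm works in *rounds*. The queries of a round may depend on the algorithm's random bits and on the answers from earlier rounds. Let $q_r=q_r(k,d,\delta,\varepsilon)$ be the least number of queries per round with which an $r$-round algorithm solves $\delta$-Separation with probability at least $2/3$. It must do so for every polytope in $\mathbb R^d$ with at most $k$ vertices and every $\mathsf{OptOr}_\varepsilon$ oracle for that polytope.

### 1.2 The $r$-Round Separation Theorem

**Theorem 1.3.** There are absolute constants $c,C>0$ with the following property. Suppose
$$1\le r\le \frac1{4096\,\delta^2},\qquad 0\le\varepsilon\le\frac\delta{100},\qquad k\ge\delta^{-8},\qquad d\ge\frac{3\ln k}{\delta^2}. \tag{1}$$
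Then
$$\delta^4e^{cE}\le q_r\le C\delta^{-6}e^{CE},\qquad\text{where } E=\frac{\ln k}{\delta^2r^3}+\frac{\varepsilon^2d}{\delta^2r}.$$

The theorem has the following consequences.

- **One round.** For $r=1$, it shows that the exponent $\ln k/\delta^2$ in the RSH reduction is optimal. Hence the dependence on $1/\delta$ in RSH cannot be improved, which is the first question left open in [BKK]. A constant number of extra rounds changes only the constant in the exponent.
- **Polynomially many queries.** With an exact oracle and $\mathrm{poly}(k)$ queries, the number of rounds needed is $\Theta(\delta^{-2/3})$, with no logarithmic factors.
- **Error increase.** Suppose the budget $q$ is large enough for the first term of $E$ and for the polynomial factor. The smallest achievable error increase $\delta/\varepsilon$ is then of order $\sqrt{d/(r\ln q)}$, whenever this exceeds a large constant.

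The upper limit on $r$ in (1) is necessary up to a constant. With $O(1/\delta^2)$ rounds, one query per round and a constant error increase suffice (Remark 4.2). So when the scale of $K$ is known, the loss of $\sqrt d$ comes from limited adaptivity.

We briefly explain the exponent $r^3$. The algorithm builds its separating direction in $H\approx r/2$ steps. Each step mixes in a candidate direction $z$ with weight $1/H$. The candidates are chosen so that their squared displacements sum to at most 1, so $z$ need only move by about $r^{-1/2}$ within a round. The next query point is thus known in advance up to a shift $\rho\approx r^{-3/2}$. Gaussian queries of scale $\sigma\approx\delta/\sqrt{\ln k}$ cover any such shift at a cost of $e^{\rho^2/\sigma^2}$ samples.

For the lower bound, we translate shrinking copies of one polytope in random directions. Each copy hides the later ones from almost every query.

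### 1.3 Algorithmic applications

**Smooth minimization.** The Frank–Wolfe method minimizes a smooth convex function over $K$ to accuracy $\eta$ with $O(1/\eta)$ sequential oracle calls. Dubois-Taine, Bach, Berthet and Taylor [DBBT] reduced this to $\tilde O(\eta^{-1/2})$ rounds of parallel calls. We find the optimal number of rounds, treating the objective as known. The formal statement is Theorem 6.1.

**Theorem 1.4 (Informal).** Smooth convex minimization over a $k$-vertex polytope can be done in $O((\ln k/\eta)^{1/3})$ rounds of $\mathrm{poly}(\ln k,1/\eta)$ queries. With $\mathrm{poly}(k)$ queries, $\Theta(\eta^{-1/3})$ rounds are necessary and sufficient.

**Linear feasibility and boosting.** The multiplicative weights method finds a point of $K\subseteq[-1,1]^d$ with all coordinates at least $-\delta$, or separates $K$ from the nonnegative orthant. It uses $O(\ln d/\delta^2)$ sequential calls. Our algorithm extends to this geometry (Theorem 7.1 and Corollary 7.3).

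**Theorem 1.5 (Informal).** With an exact oracle and polynomially many queries, this problem can be solved in $\tilde O(\sqrt{\ln k}/\delta)$ rounds. Consequently, boosting with advantage $\alpha$ takes $\tilde O(\sqrt V/\alpha)$ rounds of empirical risk minimization over a class of VC dimension $V$.

We do not prove that Theorem 1.5 is optimal.

### 1.4 Related Work

Work on reductions among oracles has mostly counted calls [GLS, LSV, Vem]. The parallel complexity of convex optimization was first studied by Nemirovski [Nem], whose lower bound reveals one random direction per round. Bubeck, Jiang, Lee, Li and Sidford [BJLLS] strengthened that bound with a "wall" function. Our lower bound follows this plan. The new ingredient is a wall that has few vertices and shrinks from one stage to the next.

Gaussian smoothing for parallel optimization goes back to [DBW]. The authors of [BJLLS] combined it with reweighted samples and acceleration to obtain $\tilde O(d^{1/3}\delta^{-2/3})$ rounds for Lipschitz convex functions; see also [CJJ20, CJJ23]. Lemma 3.1 below is this reweighting idea. For an exact oracle, replacing $\sqrt d$ by the Gaussian width of $K$ in their analysis already leads to $\delta^{-2/3}$ rounds up to logarithmic factors. Theorem 1.3 adds the matching lower bound, the right exponent for every $r$, and the dependence on the oracle's error.

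The iteration we use is a variant of Lan's accelerated bundle-level method [Lan]. That acceleration accumulates oracle errors, and can be slowed to limit them, is due to Devolder, Glineur and Nesterov [DGN13, DGN14]. The exponent $2/3$ also occurs for maxima of convex functions and for matrix games, under different oracles [CJJS, KS].

For boosting with an arbitrary weak learner and polynomial work, about $1/\alpha^2$ rounds are necessary [KL, LWY, CHL]. Those lower bounds use a learner that returns the first hypothesis that is good enough. We use the same device for the second term of $E$. Theorem 1.5 shows that an exact learner avoids this barrier when $V$ is small compared with $1/\alpha^2$.

## 2 Preliminaries

We write $|x|$ for the Euclidean norm, $|x|_1$ for the $\ell_1$ norm, and $\mathsf{CH}$ for the convex hull. The support function of $K$ is $h(u)=h_K(u)=\max_{y\in K}u\cdot y$.

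We put $\mathcal O(u)=\mathcal O(u/|u|)$ for $u\neq0$, and let $\mathcal O(0)$ be the answer to some fixed query. Definition 1.1 gives, for all $u$ and $u'$,
$$h(u)\le u\cdot\mathcal O(u)+\varepsilon|u|,\qquad u'\cdot\mathcal O(u)\le h(u')+\varepsilon|u'|. \tag{2}$$

Throughout, $Z$ is a standard Gaussian vector, and $w>0$ is an upper bound on the Gaussian width $\mathbb E\,h(Z)$. The expected maximum of $k$ centered Gaussians of variance at most 1 is at most $\sqrt{2\ln k}$. So we may take $w=\sqrt{2\ln k}$ if $K$ has at most $k$ vertices, $k\ge2$, and $K$ either has diameter at most 1 or lies in $B$.

We also use the standard bound
$$\Pr[u\cdot v\ge\tau]\le e^{-n\tau^2/2}, \tag{3}$$
where $|u|\le1$ and $v$ is a uniform unit vector in a subspace of dimension $n$.

Section 3 describes the algorithm. Sections 4 and 5 prove the upper and lower bounds of Theorem 1.3. Sections 6 and 7 contain the applications, and Section 8 lists open problems.

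## 3 The Adaptive Probes Algorithm

### 3.1 One batch of random probes

Fix a positive definite matrix $\Sigma$, and define the *smoothed answer* at $p$ by
$$g(p)=\mathbb E\,\mathcal O(p+\Sigma^{1/2}Z).$$
A *batch centered at $\bar p$* consists of $N$ independent queries $U_i=\bar p+\Sigma^{1/2}Z_i$. From a batch we estimate $g$ at a nearby point $p$ by
$$\hat g=\frac{\sum_i\omega_i\,\mathcal O(U_i)}{\sum_i\omega_i},\qquad\text{where } \omega_i=e^{b\cdot Z_i-|b|^2/2}\ \text{ and }\ b=\Sigma^{-1/2}(p-\bar p).$$
Note that $\hat g$ is a convex combination of answers.

**Lemma 3.1.** Suppose the oracle's answers lie in a set of diameter $D$. If $p$ is independent of the batch and $|b|\le\lambda$, then
$$\Pr\big[|\hat g-g(p)|>\zeta\big]\le \frac{4e^{\lambda^2}(1+D^2/\zeta^2)}N .$$

*Proof.* The weight $\omega_i$ is the ratio at $U_i$ of the Gaussian densities centered at $p$ and at $\bar p$. Hence $\mathbb E\omega_i=1$ and $\mathbb E\omega_i^2\le e^{\lambda^2}$. The vectors $\omega_i(\mathcal O(U_i)-g(p))$ have mean zero and second moment at most $D^2e^{\lambda^2}$.

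By Chebyshev's inequality, the average weight is below $1/2$ with probability at most $4e^{\lambda^2}/N$. The average of the vectors has length above $\zeta/2$ with probability at most $4D^2e^{\lambda^2}/(N\zeta^2)$. The ratio of the two averages is $\hat g-g(p)$. ∎

### 3.2 The algorithm and its analysis

Let $\psi$ be a known convex 1-Lipschitz function, and let $f=h+\psi$. For separation we will take $\psi=0$. The algorithm either lowers the value of $f$ or certifies that $f$ exceeds a level $\ell$ on a given ball.

Its other inputs are points $x_0,z_0$, reals $R,\gamma,\sigma>0$, and integers $H,M\ge1$. Batches use $\Sigma=\sigma^2I$. Put
$$J=H+\lceil25R^2/\gamma^2\rceil+1,\qquad \lambda^2=\frac{R^2}{\sigma^2H^2M}.$$

> **Adaptive Probes Algorithm**
>
> Start with $x=x_0$ and $G=\varnothing$. Repeat the following.
>
> 1. Let $S=\{z:\ |z-z_0|\le R,\ \ g\cdot z+\psi(z)\le\ell\text{ for all }g\in G\}$. If $S$ is empty, return $G$. Otherwise let $z$ be the point of $S$ nearest to $z_0$, and let $p=(1-1/H)x+z/H$.
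> 2. Start a new round if this is the first iteration, if the previous iteration was an advance, or if $|z-\bar z|>R/\sqrt M$. To start a round, set $\bar z=z$ and query $J$ independent batches centered at $p$.
> 3. Compute an estimate $\hat g$ of $g(p)$ from an unused batch of the current round.
> 4. If $\hat g\cdot z+\psi(z)>\ell+\gamma$, add $\hat g$ to $G$; this is a *cut*. Otherwise set $x=p$; this is an *advance*. Return $x$ after the $H$-th advance.

**Theorem 3.2.** Suppose all answers lie in $4B$, that $|x_0|\le3$ and $|z_0|+R\le3$, and that
$$\sigma w\le\gamma\le1,\qquad H\varepsilon(3+\sigma\sqrt d)\le\gamma,\qquad f(x_0)\le\ell+8\gamma. \tag{4}$$
Then the algorithm uses at most $H+M-1$ rounds. With batch size $N=O(Je^{\lambda^2}/(\gamma^2\beta))$, it returns one of the following with probability at least $1-\beta$:

- (a) a point $x$ with $|x|\le3$ and $f(x)\le\ell+7\gamma$;
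- (b) a set $G$ of convex combinations of answers for which $S$ is empty.

*Proof.* We first count estimates and rounds.

**Claim 3.3.** The algorithm computes at most $J$ estimates and uses at most $H+M-1$ rounds.

*Proof.* The sets $S$ are convex and decreasing. Let $z$ be the projection of $z_0$ on one of them, and let $z'$ be any later value of $z$. Then
$$|z'-z|^2\le|z'-z_0|^2-|z-z_0|^2 .$$
So, over any family of non-overlapping time intervals, the squared displacements of $z$ sum to at most $R^2$.

The function $\hat g\cdot z+\psi(z)$ is 5-Lipschitz. A cut therefore either empties $S$ or moves $z$ by more than $\gamma/5$. There are thus at most $25R^2/\gamma^2+1$ cuts, and at most $H$ advances.

After the first round, at most $H-1$ rounds are started because of an advance. Every other new round follows a round in which the squared displacement of $z$ exceeded $R^2/M$. This happens at most $M-1$ times. ∎

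Within a round, $x$ is fixed, so $p$ is within $R/(H\sqrt M)=\lambda\sigma$ of the center of the batches. Also, $p$ is independent of the unused batches. By Lemma 3.1 and a union bound, all estimates have error at most $\gamma/3$ with probability at least $1-\beta$. Assume this from now on.

The points $x$, $z$ and $p$ always lie in $3B$. Let $F(x)=\mathbb E\,h(x+\sigma Z)$ and $\Psi=F+\psi$. By Jensen's inequality and the subadditivity of $h$,
$$f\le\Psi\le f+\sigma w\le f+\gamma .$$

**Claim 3.4.** At each advance, $\Psi(p)\le(1-1/H)\Psi(x)+(\ell+5\gamma)/H$.

*Proof.* Let $U=p+\sigma Z$ and $y=\mathcal O(U)$. We have
$$U=(1-\tfrac1H)(x+\sigma Z)+\tfrac1H(z+\sigma Z).$$
Apply the first inequality of (2) to $h(U)$. Apply the second to $y\cdot(x+\sigma Z)$ and to $y\cdot Z$. Taking expectations gives
$$F(p)\le(1-\tfrac1H)F(x)+\tfrac1H\big(g(p)\cdot z+\sigma w\big)+2\varepsilon(3+\sigma\sqrt d).$$
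By (4), the last term is at most $2\gamma/H$, and $\sigma w\le\gamma$. By convexity, $\psi(p)\le(1-1/H)\psi(x)+\psi(z)/H$. Finally, since this is an advance,
$$g(p)\cdot z+\psi(z)\le\hat g\cdot z+\psi(z)+\gamma\le\ell+2\gamma .$$
Combining these bounds proves the claim. ∎

Initially $\Psi(x_0)\le\ell+9\gamma$. After $H$ advances,
$$f(x)\le\Psi(x)\le\ell+5\gamma+4\gamma(1-1/H)^H\le\ell+7\gamma .$$
This proves the theorem. ∎

## 4 Reduction from Separation to Optimization in $r$ Rounds

The upper bound depends on $K$ only through its Gaussian width.

**Theorem 4.1.** Let $K\subseteq\mathbb R^d$ be a compact convex set of diameter at most 1 and Gaussian width at most $w$. Let $\varepsilon\le\delta/100$ and $1\le r\le1/\delta^2$. Then $\delta$-Separation can be solved with probability at least $2/3$ in $r$ rounds, each with
$$O(\delta^{-6})\cdot\exp O\Big(\frac{w^2}{\delta^2r^3}+\frac{\varepsilon^2(d+w^2/\delta^2)}{\delta^2r}\Big)$$
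queries to an $\mathsf{OptOr}_\varepsilon(K)$ oracle.

Taking $w^2=2\ln k\le\delta^2d$ gives the upper bound in Theorem 1.3.

*Proof.* Translate so that $a=0$. Add one fixed query to the first round, and let $y_0$ be its answer. All of $K$ is within $1+\varepsilon$ of $y_0$. If $|y_0|>2$, then $h(-y_0)<0$ and we output $-y_0$. Otherwise all answers lie in $4B$.

Run the Adaptive Probes Algorithm with $\psi=0$, $x_0=z_0=0$, $R=1$, $\ell=-\delta/2$ and $\gamma=\delta/16$. Choose
$$M=\lceil r/2\rceil,\qquad H=\min\Big\{M,\Big\lfloor\frac\delta{100\varepsilon}\Big\rfloor\Big\},\qquad\sigma=\frac\gamma{w+2H\varepsilon\sqrt d},$$
where $H=M$ if $\varepsilon=0$. Both $3H\varepsilon$ and $H\varepsilon\sigma\sqrt d$ are at most $\gamma/2$, and $f(0)=0=\ell+8\gamma$. So (4) holds. The number of rounds is at most $2M-1\le r$.

In case (a) of Theorem 3.2, we have $h(x)\le-\gamma<0$, and we output $x$.

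In case (b), we assert that $\mathrm{dist}(0,K)\le\delta$. If this were false, some unit vector $u$ would satisfy $h(u)<-\delta$. By (2), every $g\in G$ would then have $u\cdot g\le-\delta+\varepsilon\le\ell$. This would put $u$ in $S$, which is empty.

It remains to count queries. Take $\beta=1/3$. Since $J=O(\delta^{-2})$, a round has $O(\delta^{-6}e^{\lambda^2})$ queries, where
$$\lambda^2=\frac{256\,(w+2H\varepsilon\sqrt d)^2}{\delta^2H^2M}=O\Big(\frac{w^2}{\delta^2rH^2}+\frac{\varepsilon^2d}{\delta^2r}\Big).$$
The theorem follows from $1/H\le\max\{2/r,\,200\varepsilon/\delta\}$. ∎

Apart from forming weighted averages, this reduction solves only $O(\delta^{-2})$ convex quadratic programs.

**Remark 4.2.** Take $\sigma=0$ and $H=1$, and obtain each $\hat g=\mathcal O(p)$ from a single query. The same proof gives a deterministic reduction with $O(\delta^{-2})$ sequential queries for every $\varepsilon\le\delta/100$. This is essentially Gilbert's algorithm [Gil]. Thus the lower bound on error increase stated in [BKK, Theorem 1.6] does not apply to adaptive reductions that know the diameter of $K$.

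## 5 The Matching Lower Bound

**Theorem 5.1.** Under (1), $q_r\ge\delta^4e^{cE}$.

*Proof.* We use two random instances, one for each term of $E$. In both, $a=0$. Note that (1) implies $\delta\le1/64$ and $k\ge2^{48}$. Put
$$T=64r,\qquad\theta=2\delta\sqrt T\le1/4 .$$

Each instance lies in a subspace $\mathbb R^n$ of $\mathbb R^d$ with $n\ge2T$, and uses a fixed polytope $W$ with $0\in W\subseteq\frac14B$. Choose uniformly random orthonormal vectors $v_1,\dots,v_T\in\mathbb R^n$, and set
$$K_j=\theta v_j+(1-j/T)W,\qquad K=\mathsf{CH}(K_1\cup\dots\cup K_T).$$
Then $K\subseteq\frac12B$, and $\theta v_j\in K$ for every $j$.

We project queries to $\mathbb R^n$ and normalize them. A query that projects to zero is answered by $\theta v_1$.

**Instance A (exact oracle).** Let $m=\lceil4/\delta^2\rceil$, $s=\lceil(\ln k)/4\rceil$ and $n=ms$. Then
$$\ln k/\delta^2\le n\le2\ln k/\delta^2\le d .$$
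Split the coordinates into $m$ blocks of size $s$. In each block, take a $\frac12$-net of the unit sphere with at most $5^s$ points. Let $W$ be the convex hull of all these points, scaled by $\frac14$. (This is a standard way to approximate a ball; see [Koc].)

The polytope $K$ has at most $Tm5^s\le\delta^{-4}\sqrt k\le k$ vertices. A unit vector has length at least $1/\sqrt m$ in some block, so
$$h_W(u)\ge\frac1{8\sqrt m}\ge\frac\delta{18}\qquad\text{for all unit }u\in\mathbb R^n. \tag{5}$$

List the points $\theta v_j+(1-j/T)y$, where $y$ is a vertex of $W$, first by $j$ and then in a fixed order of $y$. The oracle returns the first maximizer in this list. Put $\tau=\delta/(36T\theta)$, so that
$$n\tau^2\ge\frac{\ln k}{72^2\,\delta^2T^3}.$$

**Instance B (used when $\varepsilon>0$).** Let $n=d$ and $W=\{0\}$. The oracle returns $\theta v_j$ for the least $j$ such that
$$\theta\,u\cdot v_j\ge\max\{h_K(u),\varepsilon/2\}-\varepsilon .$$
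If there is no such $j$, it returns the first maximizing vertex. This is an $\mathsf{OptOr}_\varepsilon(K)$ oracle. Put $\tau=\varepsilon/(2\theta)$, so that
$$n\tau^2=\frac{\varepsilon^2d}{16\,\delta^2T}.$$

We analyze the two instances together. Let $u^*=-(v_1+\dots+v_T)/\sqrt T$.

**Claim 5.2.** With probability at least $1-1/k$, we have $h_K(u^*)<-\delta$, and hence $\mathrm{dist}(0,K)>\delta$.

*Proof.* We have $h_K(u^*)\le-2\delta+h_W(u^*)$, which settles Instance B. In Instance A, $u^*$ is a uniform unit vector, and $W$ has at most $k$ vertices, each of length $\frac14$. By (3), the probability that $h_W(u^*)>\delta/2$ is at most $ke^{-2n\delta^2}\le1/k$. ∎

Let $\mathcal O_t$ be the oracle defined by the same rule for the truncated polytope $\mathsf{CH}(K_1\cup\dots\cup K_t)$. It depends only on $v_1,\dots,v_t$.

**Claim 5.3.** If a unit vector $u\in\mathbb R^n$ has $|u\cdot v_j|<\tau$ for all $j\ge t$, then $\mathcal O(u)=\mathcal O_t(u)$.

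*Proof.* In Instance A, inequality (5) gives, for every $j>t$,
$$h_{K_t}(u)-h_{K_j}(u)>\frac\delta{18T}-2\theta\tau=0 .$$
So no point of $K_j$ is a maximizer.

In Instance B, we have $|\theta u\cdot v_j|<\varepsilon/2$ for $j\ge t$. So $\max\{h_K(u),\varepsilon/2\}$ is unchanged by the truncation. If this maximum equals $\varepsilon/2$, the index $t$ satisfies the oracle's condition. Otherwise a maximizing index is less than $t$ and satisfies it. In either case the two oracles choose the same least index. ∎

Fix an $r$-round algorithm with $q<\delta^4e^{n\tau^2/4}$ queries per round, and fix its random bits. In the *truncated run* of the algorithm, round $t$ is answered by $\mathcal O_t$. In this run, the queries of round $t$ depend only on $v_1,\dots,v_{t-1}$, and the output depends only on $v_1,\dots,v_r$.

**Claim 5.4.** The true run and the truncated run coincide with probability at least $0.99$.

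*Proof.* Condition on $v_1,\dots,v_{t-1}$. Each $v_j$ with $j\ge t$ is then a uniform unit vector in a subspace of dimension at least $n/2$. By (3) and a union bound, every query of the truncated run satisfies the hypothesis of Claim 5.3 for its round, except with probability at most
$$2qrTe^{-n\tau^2/4}\le2rT\delta^4\le0.01 .$$
When they all do, the runs coincide by induction on the round. ∎

A separating vector $u$ must satisfy $u\cdot v_j<0$ for every $j$. Given $v_1,\dots,v_r$, the law of the remaining vectors is invariant under independent sign changes. So the output of the truncated run separates with probability at most $2^{-(T-r)}\le2^{-63}$.

By Claims 5.2 and 5.4, the algorithm succeeds with probability at most $1/k+0.01+2^{-63}<2/3$. The same bound holds after averaging over its random bits, so it fails the requirement on some instance.

Therefore $q_r\ge\delta^4e^{n\tau^2/4}$ for each of the two instances. The larger of the two exponents is $\Omega(E)$. ∎

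This completes the proof of Theorem 1.3.

**Remark 5.5.** In [BKK], errors are measured relative to the diameter of $K$. Taking the product of either instance with a unit segment puts its diameter between $1$ and $\sqrt2$. This adds one dimension and doubles the number of vertices. So the lower bound also holds in that convention, with different constants.

## 6 From $\mathsf{OptOr}$ Oracles to Smooth Minimization

Let $K\subseteq B$ be a polytope with at most $k$ vertices, $k\ge2$, given by an exact oracle. Let $\phi$ be a known convex function on $\mathbb R^d$. Assume that its gradient is 1-Lipschitz and has length at most 1 on $B$. For $\eta\in(0,1/2)$, we seek $y\in K$ with $\phi(y)\le\phi^*+\eta$, where $\phi^*=\min_K\phi$.

**Theorem 6.1.**

(i) For every $t\ge1$, the problem can be solved with probability at least $2/3$ in
$$O\Big(\Big(\frac{\ln k}{t\eta}\Big)^{1/3}+\ln\frac1\eta\Big)$$
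rounds of $e^t\,\mathrm{poly}(\ln k,1/\eta)$ queries.

(ii) Suppose $1\le r\le1/(4096\eta)$, $k\ge\eta^{-4}$ and $d\ge3\ln k/\eta$. Every $r$-round algorithm with success probability $2/3$ needs at least $\eta^2\exp(c\ln k/(\eta r^3))$ queries per round, even for $\phi(y)=|y|^2/2$.

The choices $t=1$ and $t=\ln k$ give Theorem 1.4.

*Proof of (i).* Define
$$\psi(z)=\max_{y\in B}\big(-z\cdot y-\phi(y)\big),\qquad f=h+\psi .$$
The function $\psi$ is convex and 1-Lipschitz. Evaluating both maxima at a minimizer of $\phi$ over $K$ shows that $f\ge-\phi^*$. By convexity of $\phi$,
$$\psi(-\nabla\phi(y))=\nabla\phi(y)\cdot y-\phi(y)\qquad\text{for }y\in B. \tag{6}$$

We maintain $y\in K$, $x\in3B$ and a number $\Gamma$ such that $f(x)+\phi(y)\le\Gamma$. This implies $\phi(y)-\phi^*\le\Gamma$. Initially, $y$ is any answer and $x=-\nabla\phi(y)$. By (6), we may take $\Gamma=2$.

A phase runs the Adaptive Probes Algorithm with
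$$x_0=x,\quad z_0=-\nabla\phi(y),\quad R=\sqrt{2\Gamma},\quad\ell=\frac\Gamma2-\phi(y),\quad\gamma=\frac\Gamma{16},\quad\sigma=\frac\gamma w,$$
and with $H=M=\lceil8(w^2/(t\Gamma))^{1/3}\rceil$. The hypotheses of Theorem 3.2 hold, and $\lambda^2=512w^2/(\Gamma H^3)\le t$.

In case (a), the new point $x$ satisfies $f(x)+\phi(y)\le15\Gamma/16$.

In case (b), let $y'$ minimize $\phi$ over $\mathsf{CH}(G\cup\{y\})\subseteq K$, and let $z'=-\nabla\phi(y')$. Optimality gives $\nabla\phi(y')\cdot(g-y')\ge0$ for all $g\in G\cup\{y\}$. The standard inequality for smooth convex functions then gives
$$\tfrac12|z'-z_0|^2\le\phi(y)-\phi(y')-\nabla\phi(y')\cdot(y-y')\le\Gamma .$$
So $|z'-z_0|\le R$. By (6), we also have $g\cdot z'+\psi(z')\le-\phi(y')$ for all $g\in G$. Since $S$ is empty, $-\phi(y')>\ell$, that is, $\phi(y')<\phi(y)-\Gamma/2$. We replace $y$ by $y'$ and keep the point $x$ from the start of the phase.

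In both cases we may replace $\Gamma$ by $15\Gamma/16$. After $O(\ln(1/\eta))$ phases, $\Gamma\le\eta$. The number of rounds is a geometric series plus $O(1)$ per phase. We divide the failure probability $1/3$ equally among the phases. ∎

*Proof of (ii).* Use Instance A with $\delta=\sqrt\eta$, and suppose $q<\delta^4e^{n\tau^2/4}$. The average of the points $\theta v_j$ lies in $K$ and has length $2\delta$. So a correct output $y$ lies in $K$ and has $|y|\le\sqrt6\,\delta$.

Let $y$ be the output of the truncated run. Write $u^*=u'+u''$, where $u'$ is the component in the span of $v_1,\dots,v_r$. Then $|u'|=\sqrt{r/T}=1/8$. Given $v_1,\dots,v_r$, the direction of $u''$ is uniform in their orthogonal complement. By (3), $|y\cdot u''|\le|y|/8$ except with probability $2e^{-n/256}\le0.01$.

On this event, $|y|\le\sqrt6\,\delta$ implies $|y\cdot u^*|\le|y|/4<\delta$. On the event of Claim 5.2, such a point is not in $K$. Together with Claim 5.4, this bounds the success probability by $0.02+1/k$. ∎

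## 7 From $\mathsf{OptOr}$ Oracles to Linear Feasibility and Boosting

We now replace the Euclidean ball of candidate directions by the probability simplex. The probes must put variance on the coordinates that the candidate $z$ uses, and these coordinates change over time. We let the variances only increase, and we show that their total stays small.

**Theorem 7.1.** Let $K\subseteq[-1,1]^d$ have at most $k$ vertices, where $k\ge2$ and $d\ge3$, and let $\delta\in(0,1/2)$. Given an exact oracle, one can find one of the following with probability at least $2/3$:

- a vector $x\ge0$ with $h(x)<0$;
- a convex combination of answers with all coordinates at least $-\delta$.

The algorithm makes $\mathrm{poly}(d,\ln k,1/\delta)$ queries, and the number of rounds is
$$O\Big(\frac{\sqrt{\ln k}\,\ln d}{\delta}\,\ln\frac{\ln d}\delta\Big).$$

*Proof.* Square roots, squares, maxima and minima of vectors are taken coordinatewise. Put
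$$w=\sqrt{2\ln k},\qquad L=\lceil8\ln d/\delta^2\rceil,\qquad\Lambda=\lceil\log_2L\rceil+2,$$
$$\kappa^2=\frac\delta{32w\Lambda},\qquad H=\Big\lceil\frac{5w\Lambda\ln d}\delta\Big\rceil,\qquad\sigma=\frac{3\kappa}H .$$

> Start with $x=v=0$ and $G=\varnothing$. Repeat the following.
>
> 1. Let $S$ be the set of probability vectors $z$ with $g\cdot z\le-\delta$ for all $g\in G$. If $S$ is empty, return $G$. Otherwise let $z$ be the point of $S$ with maximum entropy.
> 2. Start a new round if this is the first iteration, if the previous iteration was an advance, or if $|\sqrt z-\sqrt{\bar z}|>\kappa$. To start a round, set $\bar z=z$ and $v=\max\{v,z\}$. Then query $L+2$ batches centered at $x+\bar z/H$, with $\Sigma=\sigma^2\mathrm{diag}(v)$.
> 3. Let $\tilde z=\min\{z,4\bar z\}$ and $p=x+\tilde z/H$. Compute an estimate $\hat g$ of $g(p)$ from an unused batch of the current round.
> 4. If $\hat g\cdot z>-\delta/2$, add $\hat g$ to $G$ (a cut). Otherwise set $x=p$ (an advance). Return $x$ after the $H$-th advance.

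The first $z$ is uniform, so $\Sigma$ is positive definite. If the algorithm returns $G$, the minimax theorem gives a point of $\mathsf{CH}(G)$ with all coordinates at least $-\delta$.

*Rounds.* The sets $S$ are convex and decreasing. By Csiszár's Pythagorean inequality [Csi], if $z'$ comes after $z$, then $\mathrm{KL}(z'\|z)$ is at most the entropy of $z$ minus the entropy of $z'$. So these divergences sum to at most $\ln d$ over non-overlapping time intervals. We use the standard bounds
$$\mathrm{KL}(z'\|z)\ge\tfrac12|z'-z|_1^2,\qquad \mathrm{KL}(z'\|z)\ge|\sqrt{z'}-\sqrt z|^2 .$$
A cut either empties $S$ or moves $z$ by more than $\delta/2$ in $\ell_1$. By the first bound, $z$ changes at most $L$ times, so the batches do not run out. By the second bound, there are at most $H+\ln d/\kappa^2=O(w\Lambda\ln d/\delta)$ rounds.

*Estimates.* We have $\tilde z\le4\bar z$ and $\bar z\le v$. Therefore
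$$\sum_i\frac{(\tilde z_i-\bar z_i)^2}{v_i}\le9\,|\sqrt{\tilde z}-\sqrt{\bar z}|^2\le9\kappa^2=\sigma^2H^2 .$$
Thus Lemma 3.1 applies with $\lambda=1$ and $D=2\sqrt d$. With batches of polynomial size, all estimates have error at most $\delta/8$ with probability at least $2/3$. Assume this from now on.

**Claim 7.2.** At all times, $|v|_1\le\Lambda^2\ln d$.

*Proof.* We use the dyadic argument of Rademacher and Menshov. Let $s_0,s_1,\dots$ be the successive values of $\sqrt z$. There are at most $L+1$ of them. Each interval $[0,i]$ is a union of dyadic intervals, with at most one of each length. So, coordinatewise,
$$\sqrt v\le\max_is_i\le s_0+\sum_{0\le l\le\log_2L}\Big(\sum_j\big(s_{(j+1)2^l}-s_{j2^l}\big)^2\Big)^{1/2},$$
where the inner sum runs over the indices that occur. For each $l$, the intervals do not overlap, so the corresponding vector has Euclidean length at most $\sqrt{\ln d}$. Since $|s_0|=1$, we get $|\sqrt v|\le\Lambda\sqrt{\ln d}$. ∎

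*Progress.* Let $Z_v$ be a centered Gaussian with covariance $\mathrm{diag}(v)$, and let $F_v(x)=\mathbb E\,h(x+\sigma Z_v)$. Suppose $v'\ge v$. Then $Z_{v'}$ is distributed as $Z_v$ plus an independent $Z_{v'-v}$. The inner product of the latter with any vertex has variance at most $|v'-v|_1$. By subadditivity of $h$,
$$F_{v'}(x)\le F_v(x)+\sigma w\sqrt{|v'-v|_1}. \tag{7}$$

Consider an advance. Wherever $z_i>4\bar z_i$, we have $z_i\le4(\sqrt{z_i}-\sqrt{\bar z_i})^2$. So $|z-\tilde z|_1\le4\kappa^2\le\delta/8$, and
$$g(p)\cdot\tilde z\le\hat g\cdot z+\frac\delta8+\frac\delta8\le-\frac\delta4 .$$
Since the oracle is exact, (2) gives $F_v(x)\ge F_v(p)+g(p)\cdot(x-p)$. Hence
$$F_v(p)\le F_v(x)-\frac\delta{4H}. \tag{8}$$

Let $v^{(1)}\le\dots\le v^{(H)}$ be the values of $v$ at the advances, and let $v^{(0)}=0$. Start from $F_0(0)=0$ and apply (7) and (8) alternately. By Jensen's inequality, Cauchy–Schwarz and Claim 7.2, the returned point satisfies
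$$h(x)\le-\frac\delta4+\sigma w\sum_{i=1}^H\sqrt{|v^{(i)}-v^{(i-1)}|_1}\le-\frac\delta4+3\kappa w\Lambda\sqrt{\frac{\ln d}H}.$$
The last term is at most $3\delta/\sqrt{160}<\delta/4$. So $h(x)<0$, and $x\ge0$ by construction. ∎

We now turn to boosting. Let $(\xi_i,b_i)$, $i\le d$, be a sample with labels $b_i=\pm1$. Let $\mathcal H$ be a class of $\pm1$-valued functions of VC dimension $V$. Assume that for every probability vector $z$, some $\chi\in\mathcal H$ has $\sum_iz_ib_i\chi(\xi_i)\ge\alpha$. An *empirical risk minimizer* takes any weights and any labels on the sample points, and returns a member of $\mathcal H$ with least weighted error.

**Corollary 7.3.** With polynomially many calls to an empirical risk minimizer, made in $\tilde O(\sqrt V/\alpha)$ rounds, one can find with probability at least $2/3$ a convex combination of members of $\mathcal H$ with margin at least $\alpha/2$ on every example. Here $\tilde O$ hides powers of $\ln(d/\alpha)$.

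*Proof.* Let $K$ be the convex hull of the vectors $\big((b_i\chi(\xi_i)-\alpha)/2\big)_{i\le d}$ for $\chi\in\mathcal H$. By Sauer's lemma, it has at most $(d+1)^V$ vertices. A query $u$ is answered by one call with weights $|u_i|$ and labels $b_i\,\mathrm{sign}(u_i)$.

The assumption on $\mathcal H$ says that $h(x)\ge0$ for all $x\ge0$. So Theorem 7.1 with $\delta=\alpha/4$ must give its second outcome. That outcome is the required combination. ∎

## 8 Open Problems

The following questions remain.

(i) Can the factor $1/\delta$ in Theorem 7.1 be lowered to $\delta^{-2/3}$? Can the theorem be proved using only nonnegative queries, that is, best responses to mixed strategies in a zero-sum game?

(ii) What is the trade-off when $k$ or $d$ is below the range (1)? The upper bound of Theorem 4.1 still holds there, but our lower bound does not.

(iii) The second question of [BKK] asks about reductions among other oracles, and in particular about obtaining optimization from separation. What is the analogue of Theorem 1.3 for those reductions?
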